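\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Zh}{\widehat Z}
\newcommand{\J}{\mathcal J}

\title{A short proof of the convergence rate for doubly robust matching in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching on estimated propensity and prognostic scores can adjust for confounding when covariates outnumber observations. Antonelli, Cefalu, Palmer and Agniel stated that if both scores are fitted by the lasso and either model is correct, the matching estimator has error $O_p(\sqrt{\log P/N})$. We give a short proof of this rate, based on a finite-sample inequality for matching on an arbitrary score in the plane. The proof uses no smoothing, no Taylor expansion and no earlier result on matching. The theorem is false under its printed hypotheses alone. We therefore use the overlap and Lipschitz conditions that the original argument imports from Abadie and Imbens and, when only the propensity model is correct, a smoothness condition at the fitted scores. Two examples show that neither strict overlap nor this last condition can be omitted.
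\end{abstract}

\section{Introduction}

A matching estimator replaces each unobserved potential outcome by the outcomes of similar subjects in the other treatment arm. With many covariates, similarity must be judged through a few summaries, usually the propensity score \citep{rr} or the prognostic score \citep{hansen}. \citet{leacy} found in simulations that matching on both protects against misspecification of either. \citet{acpa}, hereafter ACPA, fitted the two scores by the lasso. Their main result, Theorem 2, gives the rate $\sqrt{\log P/N}$ for $N$ subjects and $P$ covariates when one of the two models is correct.

The difficulty is that the matches change discontinuously with the fitted coefficients. ACPA smooth the estimator, control the smoothing error through spacings of order statistics, expand around the limiting coefficients, and bound the derivative with U-statistics. They then apply \citet{ai06} to the limiting scores. \citet{kalay} adapts this argument to survey imputation. In fixed dimension, \citet{ai16} and \citet{yang} obtain limit distributions through local asymptotic normality and Le Cam's third lemma, and \citet{zeng} treat a survey-weighted estimator. For known matching variables, \citet{viel} obtains rates on unbounded supports under conditions on the masses of small balls.

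Our ingredients come from earlier work. We use the weighted form of the estimator and the type of decomposition found in \citet{ai06}. We count matches with the cone argument of \citet{stone}, which has been applied to matching by \citet{sharpnack} and \citet{guo}. Bounding nearest-neighbor distances by a volume comparison is also classical \citep{biau}. \citet{damour} express the bias from adjusting for a reduction of the covariates as a conditional covariance; see also \citet{clivio}.

The proof given here never compares the matches at two parameter values. We hold the fitted scores fixed and bound the error of matching on them directly. One geometric fact, that the matching discs have bounded overlap, controls both the weights and the matching distances. The complete proof occupies Appendices A and B. Appendix C concerns only the hypotheses, and shows that the original statement needs correction.

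\section{Methodology and asymptotic results}

\subsection{Notation and framework}

We observe $N$ independent copies of $(Y,W,X)$, with binary treatment $W$ and covariates $X\in\mathbb R^P$, $P\ge2$. The stable unit treatment value assumption (SUTVA) gives $Y=Y(W)$. Strong ignorability says that $(Y(0),Y(1))$ is independent of $W$ given $X$. Write
\[
\tau=E\{Y(1)-Y(0)\},\qquad \varphi=\Pr(W=1\mid X),\qquad \mu_w=E\{Y(w)\mid X\},\qquad r_N=\sqrt{\frac{\log P}{N}}.
\]
Positivity means $0<\varphi<1$, and \emph{strict overlap} means $\eta\le\varphi\le1-\eta$ for a constant $\eta>0$. The prognostic score is $\Psi=\mu_0$. As in ACPA, \emph{no effect modification} means that each $Y(w)$ is independent of $X$ given $\Psi$.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\|V\|_q=(E|V|^q)^{1/q}$. The law of the data may depend on $N$, but constants may not.

\subsection{Definition of the estimator}

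Fix the number of matches $M$ and a score $Z=Z(X)\in\mathbb R^2$. Let $\mathcal E$ be the event that each arm has at least $M$ subjects. Under strict overlap $\Pr(\mathcal E)\to1$, so the definition of the estimator off $\mathcal E$ is immaterial. On $\mathcal E$, let $\J_i$ contain the $M$ subjects of the other arm whose scores are nearest to $Z_i$, with ties broken by index. Let $K_j$ count the sets $\J_i$ that contain $j$. The matching estimator is
\begin{equation}\label{est}
\widehat\tau_Z=\frac1N\sum_{i=1}^N(2W_i-1)\Big(Y_i-\frac1M\sum_{j\in\J_i}Y_j\Big)=\frac1N\sum_{i=1}^NA_iY_i,
\qquad A_i=(2W_i-1)\Big(1+\frac{K_i}M\Big).
\end{equation}

The working models are $g(X'\alpha)$ for $\varphi$ and $f(X'\beta)$ for $\Psi$. The lasso estimate $\widehat\theta=(\widehat\alpha,\widehat\beta)$ uses the Bernoulli likelihood for $\alpha$ and squared error among the controls for $\beta$. Its population target $\theta^*=(\alpha^*,\beta^*)$ is sparse. Put
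\[
\Zh=(\widehat\varphi,\widehat\Psi)=\big(g(X'\widehat\alpha),f(X'\widehat\beta)\big),\qquad Z^*=\big(g(X'\alpha^*),f(X'\beta^*)\big).
\]
The doubly robust matching estimator is $\tau(\widehat\theta)=\widehat\tau_{\Zh}$. As in Appendix B of ACPA, $\widehat\theta$ is computed from an independent training sample. Norms and conditional expectations involving $\Zh$ hold that sample fixed.

\subsection{A finite-sample bound and double robustness}

For a score $Z$ and a random variable $V$, let $d(V)=\|V-E(V\mid Z)\|_2$. This is the smallest $L^2$ distance from $V$ to a function of $Z$.

\medskip
\noindent\textit{{\bfseries Theorem 1:} Assume SUTVA, strong ignorability, strict overlap and $\|Y\|_2<\infty$. Let $Z=Z(X)\in\mathbb R^2$ have no atoms, with $\|Z\|_3<\infty$. Let $m_0,m_1$ be any $L$-Lipschitz functions on $\mathbb R^2$, and put $\rho_w=\|E\{Y(w)\mid Z\}-m_w(Z)\|_1$. Then, with $C$ depending only on $M$ and $\eta$,}
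\begin{equation}\label{main}
E\big(|\widehat\tau_Z-\tau|\,1_{\mathcal E}\big)\le C\Big[\frac{\|Y\|_2+L\|Z\|_3}{\sqrt N}+\sum_{w=0}^1\big\{\rho_w+d(\varphi)\,d(\mu_w)\big\}\Big].
\end{equation}

Appendix A contains the proof. The product $d(\varphi)d(\mu_w)$ is the source of double robustness, since it is small when the score nearly determines either the propensity or the outcome regression. The bound involves neither $P$ nor a density for $Z$, so it can be applied to a fitted score as it stands.

\subsection{Consistency of the doubly robust matching estimator}

We make the following assumptions.
\begin{enumerate}
\item[A1.] SUTVA, strong ignorability and strict overlap hold, and $\|Y\|_2$ is bounded.
\item[A2.] The lasso is consistent at its usual rate: $\|\Zh-Z^*\|_2=O_p(r_N)$, and $\|\Zh\|_3=O_p(1)$.
\item[A3.] With probability tending to one, the law of $\Zh$ has no atoms.
\item[A4.] For a constant $L$, at least one of the following holds for both $w=0$ and $w=1$.
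\begin{enumerate}
\item[(a)] The prognostic model is correct, there is no effect modification, and $E(Y\mid Z^*,W=w)$ is an $L$-Lipschitz function of $Z^*$.
\item[(b)] The propensity model is correct, and $\|E\{Y(w)\mid\Zh\}-m_w(\Zh)\|_1=O_p(r_N)$ for some $L$-Lipschitz function $m_w$, which may depend on the training sample.
\end{enumerate}
\end{enumerate}

\noindent\textit{{\bfseries Theorem 2:} Under A1--A4,}
\[
\tau(\widehat\theta)-\tau=O_p\Big(\sqrt{\frac{\log P}{N}}\Big).
\]

The estimator, the rate and the requirement of only one correct model are those of ACPA. For fixed $P$ the rate is $N^{-1/2}$.

\textit{Sketch Proof of Theorem 2:} Condition on the training sample and apply Theorem 1 to $\Zh$. A correct propensity model makes $d(\varphi)$ of order $r_N$. A correct prognostic model does the same for $d(\mu_w)$ and $\rho_w$. Appendix B gives the details.

\subsection{Implications of the assumptions}\label{sec:ass}

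ACPA list seven hypotheses. The first five are SUTVA with ignorability and positivity, no effect modification, regularity conditions for the lasso, sparsity, and one correct model. The sixth asks for square-integrable densities of the squared distances between scores, at both $\theta^*$ and $\widehat\theta$. The seventh asks for moments of products of outcomes and derivatives of these distances.

Their last step applies \citet{ai06} to $Z^*$, which brings in further conditions. These are strict overlap, bounded outcome variance, Lipschitz regressions on $Z^*$, and a density for $Z^*$ bounded above and below on a compact convex support. We call these the \emph{imported conditions}.

A1 and A4(a) are drawn from these two lists, and A3 follows from the sixth hypothesis. A2 is the lasso rate, which ACPA also take as their input from \citet{vdg}. For example, if the links are Lipschitz and the covariates have bounded third moments, then $\|\Zh-Z^*\|_3\le C|\widehat\theta-\theta^*|_1$. A2 then follows from $|\widehat\theta-\theta^*|_1=O_p(r_N)$, $r_N\to0$ and boundedness of $\|Z^*\|_3$. We do not need the seventh hypothesis, any density, or compactness or convexity of the support. If $\mu_1-\mu_0$ is constant, the Lipschitz condition in A4(a) is automatic, with regression function $z_2+w\tau$.

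The one new requirement is the smoothness in A4(b), which is imposed at $\widehat\theta$ instead of $\theta^*$. It holds with zero error if the regressions are uniformly Lipschitz for parameters near $\theta^*$, a condition of the kind used by \citet{ai16}. Result 3 in Appendix C derives it from smoothness at $\theta^*$ and a bounded-variation condition on the law of the data.

These changes to the printed statement cannot simply be omitted. In Example 1 of Appendix C, the seven hypotheses hold, strict overlap fails, and so does the rate. In Example 2, the seven hypotheses and all the imported conditions hold, and the rate still fails. The gap in the original argument is its Taylor expansion. The remainder is taken to be $O_p(|\widehat\theta-\theta^*|^2)$, although the constant depends on a bandwidth that tends to zero.

\section{Discussion}

The rate for doubly robust matching follows from a bound for one fixed score together with the accuracy of the fitted scores. The lasso enters only through A2, so Theorem 1 applies equally to other methods of fitting. The argument also shows that the two halves of double robustness differ. With a correct prognostic model, smoothness at the limiting scores suffices. With only a correct propensity model, a small perturbation of the scores can change the matches systematically, and some control at the fitted scores is needed.

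Like the original proof, ours relies on an independent training sample. It gives no limiting distribution, and it does not cover propensity scores that approach zero or one.

\appendix

\section{Proof of Theorem 1}

Let $D_i=\max_{j\in\J_i}|Z_i-Z_j|$. Off $\mathcal E$, set $\J_i=\emptyset$ and $D_i=0$. For $z\in\mathbb R^2$, count the matching discs that cover $z$:
\[
K(z)=\#\{i:\ 0<|Z_i-z|\le D_i\}.
\]
The scores are almost surely distinct, so $K_j\le K(Z_j)$. Put $\kappa=17M/\eta$.

\medskip
\noindent\textbf{Result 1:} For every $z$ and $j$, we have $E\{K(z)^2\}\le\kappa^2$ and $E(K_j^2\mid X_j,W_j,Y_j)\le\kappa^2$.

\medskip
\noindent\textit{Proof:} Condition on $X_1,\dots,X_N$. For the second claim, condition also on $(W_j,Y_j)$ and take $z=Z_j$. The treatments of the subjects with $Z_i\ne z$ are then independent, and each takes either value with probability at least $\eta$.

Divide $\mathbb R^2\setminus\{z\}$ into six half-open sectors of angle $\pi/3$ at $z$. List the subjects in one sector by increasing distance from $z$. If $k$ precedes $i$, with distances $u\le v$ from $z$, then
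\[
|Z_i-Z_k|^2<u^2+v^2-uv\le v^2=|Z_i-z|^2.
\]
Hence a subject preceded by $M$ members of each arm is not counted in $K(z)$. The sector therefore contributes at most the number of entries read while waiting for $M$ treated subjects and then for $M$ controls, stopping if the list ends. This is a sum of $2M$ waiting times. Each exceeds an integer $t\ge0$ with probability at most $(1-\eta)^t$, and so has second moment at most $2/\eta^2$. By Minkowski's inequality, the conditional $L^2$ norm of $K(z)$ is at most $6\cdot2M\cdot\sqrt2/\eta\le\kappa$. \hfill$\square$

\medskip
\noindent\textbf{Result 2:} $E\sum_iD_i\le3\sqrt{\kappa(9+\kappa)N}\,\|Z\|_3$.

\medskip
\noindent\textit{Proof:} Rescale so that $\|Z\|_3=1$, and let $S_i=1+|Z_i|+D_i$. The $i$th disc has area $\pi D_i^2$, and $1+|z|\le S_i$ on it. By Result 1,
\[
E\sum_i\frac{\pi D_i^2}{S_i^3}\le E\int_{\mathbb R^2}\frac{K(z)}{(1+|z|)^3}\,dz\le\pi\kappa.
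\]
Since $S_i\le1+2|Z_i|+\max_{j\in\J_i}|Z_j|$, Result 1 also gives
\[
E\sum_iS_i^3\le9\,E\sum_j\big\{1+(8+K_j)|Z_j|^3\big\}\le9(9+\kappa)N.
\]
Apply the Cauchy--Schwarz inequality to $D_i=(D_iS_i^{-3/2})\,S_i^{3/2}$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem 1:} Write $Y_i=e_i+b_i+m_{W_i}(Z_i)$, where
\[
e_i=Y_i-E(Y_i\mid Z_i,W_i),\qquad b_i=E(Y_i\mid Z_i,W_i)-m_{W_i}(Z_i).
\]
We bound the three corresponding parts of \eqref{est}. By Result 1, $E(A_i^2\mid X_i,W_i,Y_i)\le(1+\kappa)^2$.

\smallskip
\textit{1. Noise.} Given all scores and treatments, the $A_i$ are fixed and the $e_i$ are independent with mean zero. Thus
\[
E\Big(\frac1N\sum_iA_ie_i\Big)^2=\frac1{N^2}\sum_iE(A_i^2e_i^2)\le\frac{(1+\kappa)^2\|Y\|_2^2}{N}.
\]

\textit{2. Residual confounding.} We have $E|N^{-1}\sum_iA_ib_i|\le(1+\kappa)\|b_1\|_1$. With $I_w=1\{W=w\}$, the norm $\|b_1\|_1$ is the sum over $w$ of the $L^1$ norms of
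\[
E\big[I_w\{Y(w)-m_w(Z)\}\mid Z\big]=\Cov\{I_w,Y(w)\mid Z\}+E(I_w\mid Z)\big[E\{Y(w)\mid Z\}-m_w(Z)\big].
\]
By ignorability the covariance equals $\pm\Cov(\varphi,\mu_w\mid Z)$. Its $L^1$ norm is at most $d(\varphi)d(\mu_w)$ by the Cauchy--Schwarz inequality. Hence $\|b_1\|_1\le\sum_w\{d(\varphi)d(\mu_w)+\rho_w\}$.

\smallskip
\textit{3. Lipschitz part.} On $\mathcal E$,
\[
\frac1N\sum_iA_im_{W_i}(Z_i)=\frac1{NM}\sum_i(2W_i-1)\sum_{j\in\J_i}\{m_{W_i}(Z_i)-m_{1-W_i}(Z_j)\}.
\]
Replacing each $Z_j$ by $Z_i$ changes this by at most $LN^{-1}\sum_iD_i$, whose expectation is at most $CL\|Z\|_3/\sqrt N$ by Result 2. What remains is $N^{-1}\sum_i\{m_1(Z_i)-m_0(Z_i)\}$, an average of independent terms. Its standard deviation is at most $2L\|Z\|_2/\sqrt N$, and its mean is within $\rho_0+\rho_1$ of $\tau$.

\smallskip
Adding the three bounds gives \eqref{main}. \hfill$\square$

\section{Proof of Theorem 2}

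Condition on the training sample and take $Z=\Zh$ in Theorem 1, as A3 allows. By A1 and A2, the first term in \eqref{main} is $O_p(N^{-1/2})$, and hence $O_p(r_N)$.

\smallskip
\textit{Case 1: A4(a) holds.} Each $\mu_w$ is a function of $\Psi$, which is a coordinate of $Z^*$. Thus $\mu_w=E(Y\mid Z^*,W=w)=m_w(Z^*)$ with $m_w$ $L$-Lipschitz. Extend $m_w$ to the plane by $z\mapsto\inf_u\{m_w(u)+L|z-u|\}$. Then $d(\varphi)\le1$ and
\[
\max\{\rho_w,d(\mu_w)\}\le\|m_w(Z^*)-m_w(\Zh)\|_2\le L\|\Zh-Z^*\|_2=O_p(r_N).
\]

\textit{Case 2: A4(b) holds.} Now $\rho_w=O_p(r_N)$ by assumption, and $d(\mu_w)\le\|Y(w)\|_2\le\eta^{-1/2}\|Y\|_2$. Since $\varphi$ is a coordinate of $Z^*$,
\[
d(\varphi)\le\|\varphi-\widehat\varphi\|_2\le\|\Zh-Z^*\|_2=O_p(r_N).
\]

In either case the right side of \eqref{main} is $O_p(r_N)$. Markov's inequality, applied conditionally, and $\Pr(\mathcal E)\to1$ complete the proof. \hfill$\square$

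\section{Additional results on the assumptions}

Nothing in this appendix is used in the proofs above.

\subsection{A sufficient condition for A4(b)}

\textbf{Result 3:} Suppose that the propensity model is correct, the links are Lipschitz, the covariates are uniformly bounded, and $|\widehat\theta-\theta^*|_1=O_p(r_N)$ with $r_N\to0$. Suppose that $E\{Y(w)\mid Z^*\}=m_w(Z^*)$ with $m_w$ $L$-Lipschitz, and put $\zeta=\mu_w-m_w(Z^*)$. Write $X=(X^{(1)},X^{(2)})$, where $X^{(1)}$ consists of two covariates whose $2\times2$ coefficient matrix $G$, with rows taken from $\alpha^*$ and $\beta^*$, has a bounded inverse. Let $X^{(1)}$ have density $p(u\mid x)$ given $X^{(2)}=x$. If $q_x(u)=\zeta(u,x)p(u\mid x)$ has total variation on $\mathbb R^2$ bounded uniformly in $x$, for both $w$, then A4(b) holds.

\medskip
The last condition holds, for instance, if $X^{(1)}$ is uniform on a square given $X^{(2)}$ and $\zeta$ is bounded and Lipschitz in $X^{(1)}$.

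\medskip
\noindent\textit{Proof:} Let $\delta=|\widehat\theta-\theta^*|_1$, and let $\Delta$ be the matrix with rows $\widehat\alpha-\alpha^*$ and $\widehat\beta-\beta^*$. The affine map $S_x(u)=u+G^{-1}\Delta\binom ux$ satisfies $\Zh(u,x)=Z^*(S_xu,x)$, and its coefficients are within $C\delta$ of those of the identity. Since $E(\zeta\mid Z^*)=0$, a change of variables gives, for any $|H|\le1$ and small $\delta$,
\[
E\{\zeta H(\Zh)\}=E\big[\zeta\{H(\Zh)-H(Z^*)\}\big]\le\sup_x\int\Big|\frac{q_x(S_x^{-1}u)}{|\det\nabla S_x|}-q_x(u)\Big|\,du\le C\delta.
\]
For smooth $q_x$, the last step follows by integrating $\nabla q_x$ from $u$ to $S_x^{-1}u$ and using the bounded support. The general case follows by mollification. Thus $\|E(\zeta\mid\Zh)\|_1\le C\delta$, and $\rho_w\le C\delta+L\|\Zh-Z^*\|_1=O_p(r_N)$. \hfill$\square$

\subsection{Positivity is not enough}

In both examples, $g$ is logistic, $f$ is the identity, the training sample has size $N$, and $Y(0)=Y(1)$, so that $\tau=0$.

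\medskip
\noindent\textbf{Example 1:} Let $T,U$ be uniform on $(0,1)$ and $\xi$ standard normal, all independent. Take
\[
X=(1,T,U),\qquad \varphi=(1+T)U^2/3,\qquad Y=U+\xi.
\]
The prognostic model is correct. With penalties of the usual order, $\widehat\theta-\theta^*=O_p(N^{-1/2})$. The coefficient of $T$ in $\alpha^*$ is nonzero, since otherwise the likelihood equations would give $\Cov(\varphi,T)=0$. So $Z^*$ has a bounded density, as does $\Zh$ with probability tending to one. The seven hypotheses of ACPA hold, and so do A1--A4 apart from strict overlap.

Put $t=N^{-1/5}$, and cover the strip $t<U<2t$ by $\lceil1/t\rceil$ squares of side $t$ within it. Each square is expected to contain at least $Nt^4/3=N^{1/5}/3$ treated subjects. With probability tending to one, each therefore contains at least $M$. Since $\Zh$ is Lipschitz in $(T,U)$ and $\widehat\Psi=U+O_p(N^{-1/2})$ uniformly, every control with $U<t$ then has all its matches in $\{U<Ct\}$.

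With probability tending to one, there are at least $Nt/2$ such controls and at most $C'Nt^3$ treated subjects with $U<Ct$. The Cauchy--Schwarz inequality gives $\sum_jK_j^2\ge cN/t$. Given everything but the $\xi_i$, the estimator is then normal with variance at least $c'N^{-4/5}$. It is not $O_p(N^{-1/2})$.

\subsection{Smoothness at the limiting scores is not enough}

\textbf{Example 2:} Here lasso shrinkage gathers most of the scores into thin strips. A rare group with high outcomes is left between the strips and is seldom used as a match.

\smallskip
\textit{The model.} For $k\ge1$ let
\[
N_k=32^{4^k},\qquad h_k=N_k^{-2/5},\qquad \epsilon_k=N_k^{-1/4},\qquad I_k=(2^{-k},2^{1-k}].
\]
Let $T$ be uniform on $(0,1]$ and $U,\xi$ uniform on $[-1,1]$, all independent. When $T\in I_k$, put $\epsilon(T)=\epsilon_k$, draw $B$ from the Bernoulli$(\epsilon_k)$ law, and set $V=(1-B)s(U/h_k)$, where $s(u)=u-\lfloor u\rfloor-\frac12$. With independent random signs $X_5,\dots,X_P$, take
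\[
X=(1,\,T,\,U-V,\,V,\,X_5,\dots,X_P),\qquad \varphi=g(1+T),\qquad Y=U+B-\epsilon(T)+\xi.
\]
Only the number of irrelevant covariates will depend on $N$. Almost surely $B=1\{V=0\}$, so $B$ is a function of $X$.

Both $U$ and $V$ have mean zero given $(T,B,W)$. It follows that $\alpha^*=(1,1,0,\dots)$, $\beta^*=(0,0,1,1,0,\dots)$ and $Z^*=(g(1+T),U)$. The propensity model is correct, with $0.7<\varphi<0.9$. The density of $Z^*$ is bounded above and below on a rectangle, and $E(Y\mid Z^*,W)=U$. So all the imported conditions hold. The variables are bounded, and the population Gram matrix has eigenvalues bounded away from zero and infinity.

\smallskip
\textit{The lasso.} Divide each loss by $N$ and add $\lambda$ times the $\ell_1$ norm. Take $\lambda=c_1N^{-2/5}$ and $P=4+\lfloor\exp(c_2N^{1/5})\rfloor$, so that $\lambda\asymp r_N$. We use the primal--dual argument of \citet{wainwright}.

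Restrict either problem to its two active coordinates, with true value $(1,1)'$ and population Hessian $H$. The sampling error is $O_p(N^{-1/2})=o_p(\lambda)$, so the restricted solution is $\bar\gamma+o_p(\lambda)$, where $\bar\gamma=(1,1)'-\lambda H^{-1}(1,1)'$. At $\bar\gamma$, each inactive partial derivative of the loss is an average of bounded centered variables. If $c_2$ is small relative to $c_1^2$, Hoeffding's inequality and a union bound make all of them at most $\lambda/2$ in absolute value, with probability tending to one. Moving to the restricted solution changes them by $o_p(\lambda)$ uniformly. The restricted solution is therefore the unique lasso solution, and $|\widehat\theta-\theta^*|_1=O_p(r_N)$.

Consequently $\widehat\varphi$ is an increasing bi-Lipschitz function of $T$, and
\[
\widehat\Psi=a(U-\delta V),\qquad a=1+O_p(\lambda),\qquad \delta=\{c_3+o_p(1)\}\lambda,\qquad c_3=\frac{2E\{(1-W)(U^2-2UV)\}}{\det H},
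\]
where $H$ is the outcome Hessian. Here $c_3>0$, because $EU^2=1/3$ and $E(UV\mid T)\le1/12$. Choose $c_1=(1-\omega)/c_3$, where $1/\omega$ is a large integer fixed below.

Given $T\in I_j$, divide $[-1,1]$ into cells of length $h_j$, and let $\bar U$ be the midpoint of the cell containing $U$. Then
\begin{equation}\label{strips}
\widehat\Psi/a=U\quad\text{if }B=1,\qquad \widehat\Psi/a=\bar U+(h_j-\delta)s(U/h_j)\quad\text{if }B=0.
\end{equation}
The noise $\xi$ gives $\delta$ a continuous law, so $\delta$ avoids every $h_j$ and $\Zh$ has a bounded density. Along $N=N_k$ the bound is uniform in $k$. Thus the seven hypotheses of ACPA hold, as do A1--A3.

\smallskip
\textit{The error.} Take $N=N_k$ and $h=h_k$. Condition on a training sample in an event of probability tending to one on which the above description holds, with $a=1+O(h)$ and $\delta=\{1-\omega+o(1)\}h$. Let
\[
R=B\,1\{T\in I_k\},\qquad p=ER=2^{-k}\epsilon_k\asymp N^{-1/4}(\log N)^{-1/2}.
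\]
The estimator is linear in the outcome, so we treat $Y-R$ and $R$ separately.

Apply Theorem 1 to
\[
Y-R=U+\xi-\epsilon_k1\{T\in I_k\}+\{B-\epsilon(T)\}1\{T\notin I_k\}.
\]
Here $d(\varphi)=0$. The first term is within $O(h)$ of $\widehat\Psi$, and the second has conditional mean zero. The third is within $O(\epsilon_k^2)$ in $L^1$ of a $1$-Lipschitz function of $\widehat\varphi$. For the fourth, the intervals $I_j$ with $j>k$ contribute at most $2\epsilon_{k+1}=2/N$ in $L^1$. For $j<k$, \eqref{strips} shows that the laws of $\widehat\Psi$ given $B=0$ and $B=1$ are at total variation distance $\delta/h_j\le N^{-3/10}$. Hence $\rho_w=O(N^{-3/10})$, and $Y-R$ contributes $o_p(p)$ to the estimator.

The contribution of $R$ is at least
\begin{equation}\label{rare}
\frac1N\sum_i(2W_i-1)R_i-\frac1N\sum_iK_iR_i.
\end{equation}
The first average has mean at least $0.4p$ and variance at most $p/N$, so it exceeds $0.3p$ with probability tending to one. By Result 1, the second has mean at most $p\kappa\Pr(K_i>0\mid R_i=1)^{1/2}$.

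To bound this probability, divide the range of $(T,U)$ into boxes of size $\omega h\times h$. Since $Nh^2=N^{1/5}$, with probability tending to one every box contains $M$ subjects of each arm with $B=0$. Then every $D_l$ is at most $3h$. By \eqref{strips}, $D_l\le2\omega h$ when $T_l\in I_k$ and $B_l=0$. A subject $i$ with $R_i=1$ can then be a match for a subject $l$ in only three ways.
\begin{enumerate}
\item If $T_l\in I_k$ and $B_l=0$, then $|U_i-\bar U_i|\le3\omega h$. This has probability at most $6\omega$.
\item If $R_l=1$, then $(T_l,U_l)$ is within $O(h)$ of $(T_i,U_i)$. Such an $l$ exists with probability $O(N\epsilon_kh^2)=O(N^{-1/20})$.
\item If $T_l\notin I_k$, then $T_i$ is within $O(h)$ of an endpoint of $I_k$. This has probability $O(2^kh)$.
\end{enumerate}
So $\Pr(K_i>0\mid R_i=1)\le7\omega$ for large $k$. Fix $\omega$ with $\kappa\sqrt{7\omega}\le0.01$. By Markov's inequality, the second average in \eqref{rare} exceeds $0.1p$ with probability at most $0.1$. Therefore
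\[
\liminf_{k\to\infty}\Pr\{\tau(\widehat\theta)-\tau\ge0.1p\}\ge0.9.
\]
Since $r_N\asymp N^{-2/5}=o(p)$, the error is not $O_p(r_N)$.

\end{document}
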